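# A Cube-Root Law for Certified Unlearning of Graph Neural Networks without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning for Graph Neural Networks (GNNs) approximates the re-trained parameters and hides the approximation error under noise. IDEA (Dong et al., KDD 2024) bounds this error for node, edge and attribute requests, assuming Lipschitz and strongly convex losses but no smoothness bound. If a request affects a fraction $\kappa$ of the training nodes, that bound has order $\sqrt\kappa$. Stability gives $\kappa$, and re-training on $T$ sampled nodes gives $T^{-1/2}$. The faster rates known to us all require smoothness.

We prove that, with $p$ parameters and $T$ sampled nodes, the assumptions of IDEA already permit an error of order
$$\min\Big\{\kappa,\ \big(\sqrt p\,\kappa^2/T\big)^{1/3},\ T^{-1/2}\Big\}$$
for every request, with the training objective unchanged. Beating the stability bound by a constant factor therefore takes $O(\sqrt p/\kappa)$ nodes instead of order $1/\kappa^2$. The rate is optimal up to a constant, even against methods that know the exact Hessian and keep a summary of size exponential in $p$. For fixed certification parameters, the resulting Gaussian noise level is optimal up to a factor $O(\log p)$.

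## 1 Introduction

GNNs are often trained on social, financial and medical networks, whose nodes, edges and attributes describe people. When a person withdraws such data, the model owner needs a model that could have been trained without it. Re-training achieves this, but it visits the whole graph for every request.

Certified unlearning [14, 21] is a cheaper alternative. One computes a point within a distance $\zeta$ of the re-trained parameters and adds Gaussian noise proportional to $\zeta$. Early methods for graphs were tied to one architecture or one kind of request [8, 24]. Dong et al. [12] removed these restrictions with IDEA. For $m$ training nodes and an $L$-Lipschitz, $\lambda$-strongly convex loss bounded by $C$ at the optima, their main result certifies a Hessian-based update $\Delta\bar\theta^*/m$ with
$$\zeta=\frac{\lambda\|\Delta\bar\theta^*\|+L|\Delta\mathcal V|+\sqrt{4m\lambda C|\tilde{\mathcal V}|+L^2|\Delta\mathcal V|^2}}{m\lambda}.\tag{1}$$
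Here $\Delta\mathcal V$ contains the deleted nodes and $\tilde{\mathcal V}$ the affected neighbors.

Bound (1) comes from a triangle inequality through the original model, so it does not show that the update helps. Table 1 lists the sharper guarantees. Those that benefit from an update pay for a smoothness constant. This constant is infinite for hinge losses and is not controlled by the assumptions of IDEA.

**Table 1.** Order of the distance to the re-trained parameters, for fixed $C,L,\lambda$ and an affected fraction $\kappa$.

| Method | Additional assumption | Distance |
|---|---|---|
| IDEA [12] | Hessian exists | $\sqrt\kappa$ |
| Stability [4, 22] | none | $\kappa$ |
| Re-training on $T$ nodes | none | $T^{-1/2}$ |
| Newton step [14, 21] | $B_2$-Lipschitz Hessian | $B_2\kappa^2$ |
| Variance reduction [23] | $B_1$-Lipschitz gradient | $B_1\kappa/\sqrt T$, up to logarithms |
| **This paper (tight)** | none | $\min\{\kappa,(\sqrt p\kappa^2/T)^{1/3},T^{-1/2}\}$ |

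We determine the best distance bound available without smoothness. There are three obstacles. *(i) Uninformative curvature.* The Hessian at the trained model may say nothing about the loss a short distance away. *(ii) Persistent variance.* Subgradients at nearby points may be far apart, so the usual analysis of variance reduction fails. *(iii) Preprocessing.* The owner has seen the whole graph, and a lower bound must account for what was recorded during training.

**Our Contributions.** **(1) Approximation.** We attain the last row of Table 1 with the centroid of a log-concave distribution (Theorem 1). A version using only $O(T)$ sampled gradient evaluations loses a factor $O(\log^{1/6}T)$ (Theorem 2). **(2) Certification.** These bounds replace (1) in the certificate for every request type (Theorem 3). **(3) Tightness.** We prove lower bounds for both the distance and the noise, which hold already for the deletion of one edge (Theorem 4).

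## 2 Preliminaries

### 2.1 Notations

Let $\mathcal G$ be an attributed graph with training nodes $\mathcal V_{\rm trn}$, where $|\mathcal V_{\rm trn}|=m$. A request $\Delta\mathcal G$ leaves the graph $\mathcal G\ominus\Delta\mathcal G$, with a set $\mathcal V'$ of $m'\ge1$ training nodes. We write $\ell_v(\theta)$ and $\ell'_v(\theta)$ for the loss of node $v$ before and after the removal. Norms are Euclidean, and $t_+=\max\{t,0\}$.

Parameters lie in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. A bounded domain is needed, because no function on all of $\mathbb R^p$ is both Lipschitz and strongly convex.

**Assumption 1.** *Every $\ell_v$ and every $\ell'_v$ is $L$-Lipschitz and $\lambda$-strongly convex on $\Theta$.*

This is the assumption of [12] without the bound $C$. Let $\theta^*$ and $\tilde\theta^*$ minimize $\sum_{\mathcal V_{\rm trn}}\ell_v$ and $\sum_{\mathcal V'}\ell'_v$ over $\Theta$. Define
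$$r(\kappa,T)=\min\Big\{\kappa,\ \big(\sqrt p\,\kappa^2/T\big)^{1/3},\ T^{-1/2}\Big\}.$$

### 2.2 Problem Statement

The learner $\mathcal A_\sigma$ releases the exact minimizer plus $\mathcal N(0,\sigma^2I)$ noise and keeps the minimizer internally, as in [21]. The certificate of [12] also needs this reading, since a Gaussian cannot be close to a point mass.

**Definition 1. Certified Unlearning.** *A process with output $\mathcal U$ is $(\varepsilon,\delta)$-certified for $\mathcal A_\sigma$ if, for every measurable set $E$,*
$$\Pr(\mathcal U\in E)\le e^\varepsilon\Pr(\mathcal A_\sigma(\mathcal G\ominus\Delta\mathcal G)\in E)+\delta,$$
*and the same holds with the two outputs exchanged.*

We measure cost by access to the graph. The *germ* of a loss at a point is its behavior on arbitrarily small neighborhoods. It includes the value, the subgradients and all derivatives that exist.

**Definition 2. Access Budget.** *Before the request, an $(M,T)$-process may inspect the whole graph, record $M$ bits, and store $T$ training nodes of its choice with their computation graphs. It then receives the request, $\theta^*$, the old and new losses of all stored or affected nodes, and the germ at $\theta^*$ of every training loss. Finally, it may make $T$ adaptive probes, each returning the germ of one $\ell'_v$ at one point of $\Theta$.*

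IDEA with an exact Hessian is a $(0,0)$-process. Fine-tuning with $T$ stochastic gradients is a $(0,T)$-process.

**Problem 1. Optimal Certification without Smoothness.** *Under Assumption 1, find the smallest distance to $\tilde\theta^*$, and the smallest certifying noise level $\sigma$, that an $(M,T)$-process can guarantee.*

## 3 Unlearning Request Instantiations

We allow the four request types of [12] in any combination.

**Node and Edge Requests.** A set of nodes, with their attributes and incident edges, or a set of edges is deleted.

**Attribute Requests.** All or some attributes of a set of nodes are replaced by zero.

For a $k$-layer GNN, only the training nodes within $k$ hops of the request are affected. Let $S$ be this set, including the deleted training nodes, and let $s=|S|$. Then $\ell'_v=\ell_v$ outside $S$.

Choose subgradients $g_v$ of $\ell_v$ at $\theta^*$, of norm at most $L$, whose mean $\bar g$ satisfies $\langle\bar g,\theta-\theta^*\rangle\ge0$ on $\Theta$. They exist by the optimality condition, applied to $L$-Lipschitz convex extensions of the losses. For differentiable losses they are the gradients, and $\bar g=0$ if $\theta^*$ is interior. Choose subgradients $g'_v$ of $\ell'_v$ at $\theta^*$, of norm at most $L$, with $g'_v=g_v$ outside $S$. Put
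$$\Delta g=\sum_{v\in S\cap\mathcal V'}g'_v-\sum_{v\in S}g_v,\qquad \bar g'=\frac1{m'}\sum_{v\in\mathcal V'}g'_v=\frac{m\bar g+\Delta g}{m'}.$$

The vector $\Delta g$ is the gradient difference that IDEA computes, and it costs at most $2s$ evaluations. We say that a request has **strength at most $\kappa>0$** if $\|\Delta g\|\le\kappa Lm'$. One can always take $\kappa=2s/m'$, and any architecture-specific bound on $\|\Delta g\|$ may be used instead.

## 4 Methodology

We first rewrite the re-training objective, then approximate its minimizer, and finally certify the result. All proofs are in the Appendix. Constructions are given in the units $L=\lambda=1$ and $\theta^*=0$, obtained by mapping $\theta$ to $(\lambda/L)(\theta-\theta^*)$ and multiplying the losses by $\lambda/L^2$. Theorems are stated in the original units.

### 4.1 Flexible Unlearning without Smoothness

For a request of strength at most $\kappa$, define
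$$\Psi(\theta)=\langle\bar g',\theta\rangle+\tfrac12\|\theta\|^2+\tfrac12\kappa^2,\qquad h_v(\theta)=\ell'_v(\theta)-\ell'_v(0)-\langle g'_v,\theta\rangle-\tfrac12\|\theta\|^2.$$
The quadratic $\Psi$ is known once $\Delta g$ is known. Only the remainders $h_v$ need to be sampled.

**Proposition 1. Nonnegative Decomposition.** *On $\Theta$, the function $\Psi$ is nonnegative, and each $h_v$ is nonnegative, convex and $2$-Lipschitz. The function $\Phi=\Psi+\frac1{m'}\sum_{\mathcal V'}h_v$ equals the re-training objective up to an additive constant. Moreover, $\Phi(\tilde\theta^*)\le\kappa^2/2$ and $\|\tilde\theta^*\|\le\kappa$.*

Unlearning is thus a stochastic problem with nonnegative losses and a very small optimal value. The next lemma exploits this by making the effect of one sample a *relative* error.

**Lemma 1. Relative Stability of the Centroid.** *Let $\pi\propto e^{-V}$ be a density on $\Theta$ with centroid $c$, where $V$ is continuous and $\beta$-strongly convex. Let $\pi^+\propto e^{-\eta h}\pi$, where $\eta>0$ and $h$ is $2$-Lipschitz. Every nonnegative convex $f$ on $\Theta$ satisfies*
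$$\mathbb E_{\pi^+}f\ \ge\ \big(1-24\eta/\sqrt\beta\big)_+\,f(c).$$

**The centroid estimator.** Draw $v_1,\dots,v_T$ independently and uniformly from $\mathcal V'$. Set
$$n=T+1,\qquad \rho=\big(48\sqrt p/(\kappa n)\big)^{2/3},\qquad\beta=(\rho n/24)^2.$$
If $\rho>1/3$, return $\theta^*$. Otherwise return the centroid of
$$\pi(\theta)\propto\exp\Big(-\beta\Big[\Psi(\theta)+\frac1n\sum_{t=1}^Th_{v_t}(\theta)\Big]\Big),\qquad\theta\in\Theta.\tag{2}$$

**Theorem 1. Cube-Root Distance Bound.** *Under Assumption 1, for every request of strength at most $\kappa$ and every $T\ge1$, the centroid estimator $\bar\theta^*$ satisfies*
$$\big(\mathbb E\|\bar\theta^*-\tilde\theta^*\|^2\big)^{1/2}\le\frac{7L}{\lambda}\Big(\frac{\sqrt p\,\kappa^2}{T}\Big)^{1/3}.$$
*Choosing, from $(\kappa,p,T)$ alone, among this estimator, $\theta^*$, and the minimizer of $\sum_t\ell'_{v_t}$ gives root mean squared error at most $7(L/\lambda)\,r(\kappa,T)$.*

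The sample can be drawn and stored during training, provided the request does not depend on it. Deleted nodes are then discarded, and $T$ counts those that remain. No Hessian and no probe is used.

**Unlearning with Gradients Only.** Density (2) uses each sampled loss as a whole function. To bound the number of gradient evaluations, we replace each loss by one truncated tangent. Set
$$p'=2p\ln(eT),\qquad\rho=\big(48\sqrt{p'}/(\kappa T)\big)^{2/3},\qquad\eta=\rho^2T/576.$$
If $\rho>1/4$, return $\theta^*$. Otherwise, for $t=1,\dots,T$:

1. Let $\theta_t$ be the centroid of $\pi_t\propto\exp(-\eta[t\Psi+\sum_{i<t}\hat h_i])$ on $\Theta$.
2. Draw $v_t$ uniformly from $\mathcal V'$ and take $q_t\in\partial h_{v_t}(\theta_t)$.
3. Set $\hat h_t(\theta)=\big(h_{v_t}(\theta_t)+\langle q_t,\theta-\theta_t\rangle\big)_+$.

Return the average of the points $\theta_t$ with weights proportional to $\omega_t=(1-\rho\sqrt{T/t})_+$.

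**Theorem 2. First-Order Distance Bound.** *In the setting of Theorem 1, this procedure uses at most $2s+2T$ evaluations of a node loss and its subgradient. Its root mean squared error is at most*
$$\frac{10L}\lambda\Big(\frac{\sqrt{p\ln(eT)}\,\kappa^2}{T}\Big)^{1/3}.$$

The densities $\pi_t$ are explicit and log-concave, so their centroids require no access to the graph.

### 4.2 Unlearning Certification

Fix $\kappa$ and $T$ in advance. Let $e_0$ be the error bound $7(L/\lambda)r(\kappa,T)$ of Theorem 1, or the bound of Theorem 2. Run the corresponding estimator independently $K=\lceil8\ln(2/\delta)\rceil$ times. Let $\hat\theta$ be an output that lies within $4e_0$ of more than half of the outputs, or the first output if there is none.

**Theorem 3. Certification.** *Let $\varepsilon,\delta\in(0,1)$, $\zeta=6e_0$, and $\sigma\ge(\zeta/\varepsilon)\sqrt{2\ln(2.5/\delta)}$. Under Assumption 1, for every request of strength at most $\kappa$, the output $\hat\theta+\mathcal N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-certified for $\mathcal A_\sigma$.*

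In particular, $\zeta=42(L/\lambda)\,r(\kappa,T)$ takes the place of (1).

## 5 Evaluation of Bound Tightness

We answer three questions analytically. **RQ1:** Can another method get closer to $\tilde\theta^*$? **RQ2:** Can another method be certified with less noise? **RQ3:** When is the new rate a strict improvement?

### 5.1 Optimality of the Distance and the Noise

**Theorem 4. Matching Lower Bounds.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\Lambda\ge C_1$ and suppose that*
$$p\ge C_1\ln(m+M),\qquad1\le T\le m/\Lambda,\qquad C_1\Lambda\le s\le m/2.$$
*For any $L,\lambda>0$, there is a family of instances sharing one two-layer GNN, with infinitely differentiable losses satisfying Assumption 1. Each instance has $m$ training nodes and a request to delete one edge, which affects $s$ training nodes and has strength at most $\kappa=s/m$. Every $(M,T)$-process satisfies the following.*

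1. *On some instance, its output is at distance at least $c_1(L/\lambda)\,r(\kappa,T)$ from $\tilde\theta^*$ with probability at least $1/2$.*
2. *Suppose also that $\Lambda\ge C_1\ln^2p$, $\varepsilon\le1$ and $\delta\le0.1$. If the process is $(\varepsilon,\delta)$-certified for $\mathcal A_\sigma$ on every instance, then $\sigma\ge c_1(L/\lambda)\,r(\kappa,T)/\ln p$.*

*The same holds for deleting one node outside the training set, or its attributes.*

Part 1 answers RQ1. With $T=1$, it also shows that no analysis of IDEA's update, or of any update built from derivatives at $\theta^*$, can beat order $\kappa$ under Assumption 1.

Part 2 answers RQ2. It needs a separate argument: the noise has norm about $\sigma\sqrt p$, so deducing it from Part 1 would lose a factor $\sqrt p$.

### 5.2 Size of the Improvement

For RQ3, the cube-root term is the smallest term of $r$ exactly when
$$\sqrt p/\kappa\le T\le1/(p\kappa^4).$$
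Reducing the stability bound by a factor $A$ takes $O(A^3\sqrt p/\kappa)$ nodes, whereas the re-training bound requires $A^2/\kappa^2$.

For example, let $s=\sqrt m$ and let $T$ be a small constant fraction of $m$. Bound (1) is at least of order $m^{-1/4}$. Stability and sampled re-training both give $m^{-1/2}$. Theorem 1 gives $p^{1/6}m^{-2/3}$.

## 6 Related Work

**Certified Machine Unlearning.** Newton-type certificates [11, 14, 21] rely on regularity of the Hessian. Van Waerebeke et al. study Lipschitz, strongly convex losses without access to the forgotten data [22]. In [23], they use that data for variance reduction in the style of SVRG [16]. Xie et al. [25] also combine forgotten data with a retained subsample. These last two works are the closest in their use of data, and both assume smoothness. Regehr et al. [19] obtain near-optimal statistical rates for smooth losses and leave rates under storage or computation limits open. Cheng et al. [7] prove a nonconvex lower bound by hiding information in units that are inactive at the trained model. Our instance uses the same device, but it is convex and gives the tight dependence on the budget.

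**Machine Unlearning for Graph Neural Networks.** The certificates in [8, 24, 26] control the residual of a second-order update under smoothness assumptions. IDEA [12] supplies our setting, the request types and the vector $\Delta g$. We keep these and replace its Hessian step.

**Small-Loss Optimization and Other Tools.** The decomposition in Proposition 1 is the SVRG control variate written for function values. Carmon et al. [6] used nonnegativity of such remainders to analyze nonsmooth empirical risk minimization. Sakaue [20] recently proved small-loss regret bounds with a $\sqrt p$ dependence for nonsmooth online convex optimization. We expect that combining them with Proposition 1 and restarts gives another route to our upper rate, although our proofs do not use them. Theorem 2 combines continuous exponential weights [15] with truncated models [2]. The lower bounds use the advice-elimination method of [1, 9] and the moment matching of [5, 17].

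## 7 Conclusion

Under the assumptions of IDEA, the optimal distance to the re-trained model has order $(L/\lambda)r(\kappa,T)$ throughout the range of Theorem 4. For fixed $\varepsilon$ and $\delta$, the same rate governs the noise up to a factor $O(\log p)$.

The results have limits. Like (1), they need convexity, which holds for a regularized convex head on propagated features but generally fails for end-to-end training. We count graph accesses rather than arithmetic and report no experiments. The hard instances have an attribute dimension that grows with $M$ and $T$, and the noise lower bound concerns the learner $\mathcal A_\sigma$. The optimal certified accuracy over all learners under the same budget is not determined here.

## Appendix: Proofs

We use four published facts.

- **(F1)** Linear images of log-concave distributions are log-concave. A log-concave density on $\mathbb R$ with variance $\varsigma^2$ is at most $1/\varsigma$ [18, Section 5].
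- **(F2)** If $\pi\propto e^{-V}$ on a convex body, $V$ is $\beta$-strongly convex and $h$ is $G$-Lipschitz, then $\mathbb E_\pi e^{t(h-\mathbb E_\pi h)}\le e^{t^2G^2/(2\beta)}$ for all real $t$. This is Herbst's consequence of the logarithmic Sobolev inequality in [3].
- **(F3)** For $\varepsilon,\delta'\in(0,1)$, two Gaussians with covariance $\sigma^2I$ and means within distance $\zeta$ satisfy the inequalities of Definition 1 with $(\varepsilon,\delta')$ if $\sigma\ge(\zeta/\varepsilon)\sqrt{2\ln(1.25/\delta')}$ [13, Theorem A.1].
- **(F4)** There is $c_2>0$ such that, for every even $k_0\ge2$, some probability measures $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $k_0$ and satisfy $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_2/k_0$ [5, 17].

Sections A.1–A.4 use the units $L=\lambda=1$ and $\theta^*=0$.

### A.1 Proof of Proposition 1

Since $\langle\bar g,\theta\rangle\ge0$ on $\Theta$, we have $\langle\bar g',\theta\rangle\ge-\kappa\|\theta\|$. Hence $\Psi(\theta)\ge\frac12(\|\theta\|-\kappa)^2\ge0$. Strong convexity of $\ell'_v$ makes $h_v$ convex and nonnegative.

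At an interior point $\theta$, every subgradient of $h_v$ has the form $a-\theta$, where $a=g-g'_v$ and $g\in\partial\ell'_v(\theta)$. Strong convexity gives $\langle a,\theta\rangle\ge\|\theta\|^2$, so $\|a-\theta\|\le\|a\|\le2$. By continuity, $h_v$ is $2$-Lipschitz on $\Theta$.

Averaging the definition of $h_v$ gives $\Phi(\theta)=\frac1{m'}\sum_{\mathcal V'}(\ell'_v(\theta)-\ell'_v(0))+\kappa^2/2$. Therefore
$$\Phi(\theta)-\Phi(\tilde\theta^*)\ge\tfrac12\|\theta-\tilde\theta^*\|^2\qquad(\theta\in\Theta).\tag{3}$$
Taking $\theta=0$ yields $0\le\Phi(\tilde\theta^*)\le\frac12\kappa^2-\frac12\|\tilde\theta^*\|^2$. ∎

### A.2 Proof of Lemma 1

We may assume $24\eta/\sqrt\beta\le1$. Let $\chi^2=\operatorname{Var}_\pi(d\pi^+/d\pi)$. By Jensen's inequality and (F2),
$$\chi^2=\frac{\mathbb E_\pi e^{-2\eta h}}{(\mathbb E_\pi e^{-\eta h})^2}-1\le\mathbb E_\pi e^{-2\eta(h-\mathbb E_\pi h)}-1\le e^{8\eta^2/\beta}-1\le\frac{9\eta^2}\beta.$$

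The centroid is interior, so $f$ has a subgradient $g$ at $c$. If $g=0$, then $f\ge f(c)$ and we are done. Otherwise put $X=\langle g,\theta-c\rangle$ and $Y=(f(c)+X)_+$, so that $Y\le f$.

Under $\pi$, the variable $X$ is centered and log-concave, with some variance $\varsigma^2>0$. By (F1), $\Pr(|X|\le t)\le2t/\varsigma$, and integrating gives $\mathbb E|X|\ge\varsigma/4$. Consequently,
$$\mathbb E_\pi Y\ge\mathbb E_\pi X_+\ge\varsigma/8,\qquad\mathbb E_\pi Y\ge f(c),\qquad\operatorname{Var}_\pi Y\le\varsigma^2.$$
The last bound holds because $Y$ is a $1$-Lipschitz function of $X$. By Cauchy–Schwarz,
$$\mathbb E_{\pi^+}f\ge\mathbb E_{\pi^+}Y\ge\mathbb E_\pi Y-\chi\varsigma\ge(1-8\chi)\,\mathbb E_\pi Y\ge(1-24\eta/\sqrt\beta)f(c).\qquad∎$$

### A.3 Proof of Theorem 1

We first recall an inequality from [10]. If $V$ is convex and continuous on $\Theta$, $u\in\Theta$, and $\pi_\beta\propto e^{-\beta V}$, then
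$$\mathbb E_{\pi_\beta}V\le V(u)+p/\beta.\tag{4}$$
To verify it, translate so that $u=0$ and $V(0)=0$. Then $\beta^p\int_\Theta e^{-\beta V}=\int_{\beta\Theta}e^{-\beta V(y/\beta)}dy$. By convexity, both the domain and the integrand on the right are nondecreasing in $\beta$. So the logarithmic derivative $p/\beta-\mathbb E_{\pi_\beta}V$ is nonnegative.

We claim that $\mathbb E\|\bar\theta^*-\tilde\theta^*\|^2\le3\rho\kappa^2$. If $\rho>1/3$, this follows from Proposition 1. Otherwise draw one more independent node $v_n$ for the analysis, and put
$$\hat\Phi=\Psi+\frac1n\sum_{t=1}^nh_{v_t},\qquad\pi^+\propto e^{-\beta\hat\Phi}.$$

Apply Lemma 1 to (2) with $h=h_{v_n}$, $\eta=\beta/n$ and $f=\Psi+h_{v_n}$. Here $24\eta/\sqrt\beta=\rho$. Since $\bar\theta^*$ is independent of $v_n$,
$$(1-\rho)\,\mathbb E\Phi(\bar\theta^*)\le\mathbb E\,\mathbb E_{\pi^+}[\Psi+h_{v_n}]=\mathbb E\,\mathbb E_{\pi^+}\hat\Phi\le\Phi(\tilde\theta^*)+p/\beta.$$
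The equality holds because $\pi^+$ is symmetric in $v_1,\dots,v_n$. The last step is (4) with $u=\tilde\theta^*$.

Our parameters give $p/\beta=\rho\kappa^2/4$, so
$$(1-\rho)\,\mathbb E[\Phi(\bar\theta^*)-\Phi(\tilde\theta^*)]\le\rho\,\Phi(\tilde\theta^*)+\rho\kappa^2/4\le3\rho\kappa^2/4.$$
Together with (3) and $\rho\le1/3$, this proves the claim. The first bound of the theorem follows from $3\cdot48^{2/3}<49$.

The estimator $\theta^*$ has error at most $\kappa$. Finally, let $\check\theta$ minimize the sampled losses. Choose subgradients of the $\ell'_v$ at $\tilde\theta^*$, of norm at most $1$, whose mean $\tilde g$ certifies optimality, and let $\check g$ be their sample mean. Strong convexity gives
$$\|\check\theta-\tilde\theta^*\|^2\le-\langle\check g,\check\theta-\tilde\theta^*\rangle\le\langle\tilde g-\check g,\check\theta-\tilde\theta^*\rangle.$$
Hence $\mathbb E\|\check\theta-\tilde\theta^*\|^2\le\mathbb E\|\tilde g-\check g\|^2\le1/T$. ∎

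### A.4 Proof of Theorem 2

It suffices to bound the mean squared error by $5\rho\kappa^2$, because $5\cdot48^{2/3}\cdot2^{1/3}<100$. For $\rho>1/4$, use Proposition 1. Otherwise let
$$Z_t=\int_\Theta\exp\Big(-\eta\Big[t\Psi+\sum_{i\le t}\hat h_i\Big]\Big),\qquad\pi_t^+\propto e^{-\eta\hat h_t}\pi_t.$$
Each $\hat h_t$ is convex and $2$-Lipschitz, satisfies $0\le\hat h_t\le h_{v_t}$, and agrees with $h_{v_t}$ at $\theta_t$. Jensen's inequality and Lemma 1 with $\beta=\eta t$ give
$$\ln\frac{Z_{t-1}}{Z_t}=\ln\mathbb E_{\pi_t^+}e^{\eta(\Psi+\hat h_t)}\ge\eta\,\omega_t\,(\Psi+h_{v_t})(\theta_t).\tag{5}$$

Assumption 1 forces $\operatorname{diam}\Theta\le2$, so $\Psi+h_v$ is $5$-Lipschitz. Restricting the integral $Z_T$ to $\tilde\theta^*+T^{-2}(\Theta-\tilde\theta^*)$ yields
$$\ln\frac{Z_0}{Z_T}\le\eta\sum_t(\Psi+h_{v_t})(\tilde\theta^*)+2p\ln T+\frac{10\eta}T.$$
The last two terms sum to at most $p'$. Sum (5) and take expectations, using that $v_t$ is independent of $\theta_t$:
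$$\sum_t\omega_t\,\mathbb E\Phi(\theta_t)\le T\Phi(\tilde\theta^*)+p'/\eta.$$

Now $T-\sum_t\omega_t\le2\rho T\le T/2$ and $p'/\eta=\rho\kappa^2T/4$. Thus
$$\sum_t\omega_t\,\mathbb E[\Phi(\theta_t)-\Phi(\tilde\theta^*)]\le\tfrac54\rho\kappa^2T.$$
Divide by $\sum_t\omega_t\ge T/2$, and apply convexity and (3). Computing $\Delta g$ takes at most $2s$ evaluations, and step $t$ takes one at $\theta^*$ and one at $\theta_t$. ∎

### A.5 Proof of Theorem 3

By Markov's inequality, each run is within $2e_0$ of $\tilde\theta^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs are this close, except with probability $e^{-K/8}\le\delta/2$. In that event an eligible $\hat\theta$ exists, and it lies within $4e_0$ of an accurate run. Hence $\|\hat\theta-\tilde\theta^*\|\le\zeta$.

Conditionally on any such $\hat\theta$, (F3) gives both inequalities of Definition 1 with $\delta/2$. Averaging over $\hat\theta$ adds at most $\delta/2$ to each. ∎

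### A.6 Proof of Theorem 4

We construct instances with $L=3$ and $\lambda=1$. Rescaling gives the general case and multiplies distances by $L/(3\lambda)$.

**Step 1: Parameters.** Let $p_0=\min\{p,(s/\Lambda)^2\}$. Replacing $p$ by $p_0$ does not change $r=r(\kappa,T)$, because $p_0<p$ implies $\sqrt{p_0}\kappa^2/T\ge\kappa^3$. For an absolute constant $c_0\le10^{-3}$, set
$$\alpha=c_0r,\quad d=\lfloor\min\{p_0/2,\alpha^{-2}\}\rfloor,\quad\tau=\frac\alpha{\sqrt d},\quad w=\min\Big\{1,\frac{\kappa^2}{400\tau}\Big\},\quad\mu=\frac{\tau d}w.$$
We choose $c_0$ small and then $C_1$ large, so that $d$ exceeds every absolute constant needed below. We claim that
$$\mu\le1,\qquad\frac{Tw\mu^2}d=\frac{T\alpha^2}w\le c_0^2,\qquad\frac wm\le\frac{\alpha^2}{c_0^3\Lambda}.\tag{6}$$

If $w=1$, the first two claims follow from $d\le\alpha^{-2}$ and $\alpha\le c_0T^{-1/2}$. If $w<1$, then $\mu=400\alpha^2/\kappa^2\le1$. In this case $d<400^2\alpha^2/\kappa^4\le400^2c_0^4\alpha^{-2}$, which forces $d=\lfloor p_0/2\rfloor\ge p_0/4$. Therefore $T\alpha^2/w=400T\alpha^3/(\kappa^2\sqrt d)\le800c_0^3\le c_0^2$.

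For the third claim, if $r=T^{-1/2}$, then $w/\alpha^2\le T/c_0^2$. Otherwise use $w/\alpha^2\le\kappa^2\sqrt{p_0}/(c_0r)^3$, where the right side equals $T/c_0^3$ or $\sqrt{p_0}/(c_0^3\kappa)$. Each of these is at most $m/(c_0^3\Lambda)$.

Put
$$\gamma=0.01,\qquad Q=\lceil(M+T\ln m+\ln(2/\gamma))/\gamma\rceil,\qquad J=Q(T+1)/\gamma.$$
Choose unit vectors $u_1,\dots,u_J\in\mathbb R^{p-d}$ with pairwise inner products at most $1/4$. Normalized random sign vectors fail with probability at most $J^2e^{-p/64}$. This is less than $1$, since $\ln J=O(\ln(m+M))$.

**Step 2: Graph and losses.** A hub is adjacent to $s$ training nodes and to $J$ switch nodes. Neither the hub nor the switches are training nodes. The other $m-s$ training nodes are isolated.

In a first block of attributes, switch $j$ carries $u_j$ and the hub carries $-\sum_ju_j$. In a second block, each isolated node $v$ carries entries $a_{v,1},\dots,a_{v,J}\in\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_i$ are the coordinate vectors of $\mathbb R^d$. All other attributes are zero.

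The first GNN layer sums the first block over a node and its neighbors. The second layer sums the results over the neighbors, producing $z_v$. Initially $z_v=0$ for every training node. Request $j$ deletes the edge from the hub to switch $j$, after which $z_v=-u_j$ on the $s$ affected nodes. Deleting that switch, all its attributes, or only its first block has the same effect.

Let $\psi$ be a smooth convex function with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[\tau,\infty)$. For a number $\iota>0$ fixed in Step 6, let
$$\varphi(t)=\tfrac14\big(3t+\sqrt{t^2+\iota^2}-\iota\big).$$
Then $\varphi(0)=0$ and $\frac12\le\varphi'\le1$. Define $q$ by $q(0)=0$ and $q'=\varphi^{-1}$, so that $1\le q''\le2$. On
$$\Theta=\{(x,y)\in\mathbb R^{p-d}\times\mathbb R^d:\|x\|\le\kappa,\ \|y\|_\infty\le\tau\},$$
the loss of node $v$ is
$$\tfrac12\|x\|^2+\sum_iq(y_i)+\langle z_v,x\rangle+\sum_{j:\,a_{v,j}\ne0}\psi\Big(\frac{30\tau}\kappa\langle u_j,x\rangle-25\tau-\langle a_{v,j},y\rangle\Big).$$

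The $j$-th term of the last sum vanishes near any point of $\Theta$ with $\langle u_j,x\rangle<0.8\kappa$. Since $\|u_j+u_{j'}\|\le\sqrt{2.5}<1.6$ for $j\ne j'$, this covers all indices but at most one. It follows that:

- The losses are $3$-Lipschitz and $1$-strongly convex.
- We have $\theta^*=0$ and $\|\Delta g\|=s$. The germs at $0$ and the affected losses do not depend on the matrix $(a_{v,j})$.
- A stored node reveals at most one row of the matrix, and a probe can be answered by reading one entry.

**Step 3: The re-trained model.** Draw the columns of the matrix independently. Each column has its own hidden vector $\xi\in[-1,1]^d$, drawn from a prior specified below. Given $\xi$, its entries are independent. They equal $\pm e_i$ with probability $\frac w{2d}(1\pm\mu\xi_i)$ and $0$ with probability $1-w$, so their mean is $\tau\xi$.

For request $j$, with $\xi$ the hidden vector of column $j$, define $\theta^\circ=(x^\circ,y^\circ)\in\Theta$ by
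$$x^\circ=\Big(\kappa-\frac{30\tau(1-\kappa)w}\kappa\Big)u_j,\qquad y_i^\circ=\varphi\big((1-\kappa)\tau\xi_i\big).$$
Since $\tau w\le\kappa^2/400$, we have $\langle u_j,x^\circ\rangle\ge0.9\kappa$. So only column $j$ is active at $\theta^\circ$, and all its terms have $\psi'=1$.

Let $N$ count the nonzero entries of column $j$. The gradient of the re-training objective at $\theta^\circ$ is
$$\Big(\frac{30\tau}\kappa\Big[\frac Nm-(1-\kappa)w\Big]u_j,\ \ (1-\kappa)\tau\xi-\frac1m\sum_va_{v,j}\Big).$$
Given $\xi$, it has mean zero and second moment at most $2w/m$. Strong convexity and (6) give
$$\mathbb E\|\tilde\theta^*-\theta^\circ\|^2\le2\alpha^2/(c_0^3\Lambda).\tag{7}$$

**Step 4: Removing the summary.** Consider any game in which one guesses something about the hidden variables of a column. Suppose that no rule seeing $2T$ entries of that column wins with probability above $P_0\le0.9$. We claim that an $(M,T)$-process, given a uniform request $j$, wins on column $j$ with probability at most $P_0+4\gamma$.

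Fix the coins of the process. Fix also one of the at most $2^Mm^T$ choices of summary and stored nodes, and run the process with this choice regardless of the matrix. On inconsistent inputs, extend it arbitrarily within $T$ probes. Let $X$ be the fraction of requests it wins, and let $W$ be the stored rows.

Let $P_j(W)$ be the best conditional winning probability on column $j$, given $W$ and $T$ more entries of that column. These variables are independent across $j$ and have mean at most $P_0$. By Hoeffding's inequality, their average is at most $P_0+\gamma$, except with probability $e^{-2\gamma^2J}\le e^{-\gamma Q}$. Condition on such a $W$.

Run $Q$ independent uniform requests in turn. After each run, expose the requested column and every probed column in full, with their hidden variables. The unexposed columns remain independent, with their laws given $W$.

The next request falls on an exposed column with probability at most $Q(T+1)/J=\gamma$. On an unexposed column $j$, the process wins with probability at most $P_j(W)$, because the other columns are independent of it. Hence $\mathbb E[X^Q\mid W]\le(P_0+2\gamma)^Q$, and Markov's inequality gives
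$$\Pr(X\ge P_0+3\gamma\mid W)\le(1-\gamma)^Q\le e^{-\gamma Q}.$$

By a union bound, $X<P_0+3\gamma$ for all choices simultaneously, except with probability $2^{M+1}m^Te^{-\gamma Q}\le\gamma$. This includes the choice that the process actually makes, which proves the claim.

**Step 5: Part 1.** Let $\xi$ be uniform on $\{\pm1\}^d$. A guess wins if it is within Hamming distance $d/4$ of $\xi$. A fixed guess wins with probability at most $e^{-d/8}$.

The law of an entry has $\chi^2$-divergence $w\mu^2$ from its law at $\xi=0$. By (6), $2T$ entries therefore have mutual information at most $2Tw\mu^2\le2c_0^2d$ with $\xi$. Fano's inequality bounds the winning probability by $(2c_0^2d+\ln2)/(d/8)\le0.1$. By Step 4, the process wins with probability at most $0.14$.

The two possible values of $y_i^\circ$ differ by at least $\tau/2$. Round each $y$-coordinate of the output to the nearer value. Every mistake contributes at least $\tau^2/16$ to the squared distance from $\theta^\circ$, so an output within $\alpha/8$ of $\theta^\circ$ wins.

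By (7), $\Pr(\|\tilde\theta^*-\theta^\circ\|>\alpha/16)\le0.1$ for large $C_1$. Thus the output is within $\alpha/16$ of $\tilde\theta^*$ with probability at most $0.24$. The same bound holds for some fixed matrix and request.

**Step 6: Part 2.** Let $k_0=O(\ln d)$ be the least even integer with $d2^{-k_0}\le0.1$, and take $\nu_0,\nu_1$ from (F4). Each column now has a hidden fair bit $B$, and the coordinates of $\xi$ are drawn independently from $\nu_B$. The game is to guess $B$.

Among $2T$ entries, the pattern of which entry uses which coordinate is independent of $(B,\xi)$. Condition on this pattern, and let $N_i$ count the entries equal to $\pm e_i$. Given $B$, their signs $\epsilon_1,\dots,\epsilon_{N_i}$ have density $\int\prod_t(1+\mu z\epsilon_t)\,d\nu_B(z)$ with respect to uniform signs, independently across $i$.

Expand the product. The terms of degree at most $k_0$ are the same for both values of $B$, and all other moments differ by at most $2$. By Cauchy–Schwarz and Parseval's identity, the total variation distance in coordinate $i$ is at most $\big(\sum_{l>k_0}\binom{N_i}l\mu^{2l}\big)^{1/2}$. Since $\mathbb E\binom{N_i}l\le(2Tw/d)^l$, Jensen's inequality and (6) bound the overall distance by
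$$d\Big(\sum_{l>k_0}(2c_0^2)^l\Big)^{1/2}\le d2^{-k_0}\le0.1.$$
So we may take $P_0=0.55$. By Step 4, the process guesses $B$ with probability at most $0.59$.

Let $u=(0,\mathbf 1/\sqrt d)$, $\iota=c_2\tau/(4k_0)$ and $D=c_2\alpha/(16k_0)$. We have $-\iota/4\le\varphi(t)-(3t+|t|)/4\le0$. By (F4) and $1-\kappa\ge1/2$, the two conditional means of $\langle u,\theta^\circ\rangle$ given $B$ differ by at least
$$\sqrt d\,\Big(\frac{c_2\tau}{8k_0}-\frac\iota4\Big)=D.$$
Its conditional variance is at most $\tau^2=\alpha^2/d$.

Suppose that $\sigma\le D/24$, and let $\mathcal U$ be the certified output. Then:

- $\langle u,\theta^\circ\rangle$ is within $D/8$ of its conditional mean, except with probability $O(k_0^2/d)\le0.05$.
- By (7) and $\Lambda\ge C_1\ln^2p$, we have $\|\tilde\theta^*-\theta^\circ\|\le D/8$, except with probability $O(k_0^2/(c_0^3\Lambda))\le0.05$.
- By Definition 1, $|\langle u,\mathcal U-\tilde\theta^*\rangle|\le3\sigma\le D/8$, except with probability at most $0.003e+0.1\le0.11$.

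Choosing the conditional mean nearer to $\langle u,\mathcal U\rangle$ therefore recovers $B$ with probability at least $0.79$, a contradiction. Hence $\sigma>D/24$, which is at least an absolute constant times $r/\ln p$. ∎
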